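# A direct proof of concentration robustness for Hessian-based Metropolis–Hastings algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small observational noise leads to sharply concentrated posteriors, and a sampler has to adapt to their shape. Rudolf and Sprungk showed that two Metropolis–Hastings algorithms built from the Laplace approximation do so. Their average acceptance rates and normalized squared jump distances converge to explicit positive limits, whether the posterior concentrates at a point or along an affine subspace. We give a short, self-contained proof of this theorem, using only an affine substitution, Taylor's formula and dominated convergence. One argument covers both algorithms, both efficiency measures and both kinds of concentration, and it needs two derivatives instead of five.

**Classification.** Primary: 65C40; Secondary: 60J22, 65C05.

## 1 Introduction

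Posterior distributions are usually explored by Markov chains, most often by the Metropolis–Hastings (MH) algorithm. Its efficiency depends on how well the proposal matches the scales of the target. With accurate data some of these scales become very small, while others may stay of order one. A standard model is the sequence of densities

$$
\pi_n(x)=\frac1{Z_n}\,e^{-nU(x)}\,\pi_0(x),\qquad x\in\mathbb R^d,\ n\in\mathbb N, \tag{1}
$$

with prior $\pi_0$, negative log-likelihood $U$ and noise precision $n$.

Isotropic random walks on targets with two such scales were analyzed in [1]. The advice to shape the proposal like the target is much older, see [9]. Rudolf and Sprungk [5] justified it for (1). They considered a random walk and a variant of the preconditioned Crank–Nicolson (pCN) proposal [2], both using the covariance of the Laplace approximation of $\pi_n$. By their main theorem [5, Theorem 12], the acceptance rate and the normalized jump distance in every direction converge to their values for a standard Gaussian target.

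Their proof compares two chains, one targeting $\pi_n$ and one targeting its Laplace approximation. It combines a calculus of pushforward kernels, two stability lemmas, a comparison of variances and a fourth moment estimate. It also imports from [6] the Hellinger convergence of the Laplace approximation, in a regular and a singular version, and higher-order expansions of Laplace integrals.

Closely related limits were obtained by Schmon and Gagnon [7] for the random walk and concentration at a point. They assume a Bernstein–von Mises theorem, and they normalize jumps by the Fisher information rather than by the posterior variance. More recently, Egéa, Gu, Rudolf and Sprungk [3] treated both efficiency measures for independence samplers with multimodal Laplace proposals, again by way of the Hellinger distance.

**Contributions.** We prove [5, Theorem 12] without any of the ingredients just listed. The proof rests on two observations.

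1. **Pointwise convergence replaces stability estimates.** In suitable coordinates the proposal does not depend on $n$, and the direction of interest is the first axis. The acceptance probability then converges pointwise because the target density does. Acceptance rate, jump distance and posterior variance all follow from one dominated convergence lemma.
2. **One Taylor estimate serves both geometries.** The Hessian of $\log\pi_n$ varies only in directions in which it has size $n$. This gives the same Gaussian majorant on a ball around a point as on a cylinder around an affine subspace.

The tools are classical. Affine standardization appears in [5] for Gaussian targets and in [7]. Splitting an integral into a dominated central part and an exponentially small remainder is the usual route to Laplace's method and to Bernstein–von Mises theorems, see [10] and [4, Theorem 4]. Measuring the Taylor remainder against the posterior Hessian is familiar from nonasymptotic work such as [8]. No result of these papers is used in our proofs.

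**Implications and Limitations.** The hypotheses $U\in C^5$ and $\pi_0\in C^4$ of [5] are relaxed to $C^2$, and the condition $\int\pi_0^{1-\epsilon}<\infty$ is dropped. The theorem of [5] states no rate of convergence, and neither does ours. The method of [5], unlike ours, does give a rate for the acceptance rate. We do not treat curved manifolds or spectral gaps.

**Outline.** Section 2 fixes notation. Section 3 states the proposals and hypotheses and compares them with those of [5]. Section 4 contains the theorem and its entire proof.

## 2 Preliminaries

Let $\pi_0$ be a probability density on $\mathbb R^d$, let $S_0:=\{\pi_0>0\}$, and let $U\colon\mathbb R^d\to[0,\infty)$ be measurable. Define the probability densities $\pi_n$ by (1). We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\wedge$ for the minimum, and $f_v(x):=v^\top x$.

**Metropolis–Hastings kernels.** Given a positive proposal density $p_n$, the MH kernel $K_n$ for $\pi_n$ draws $y\sim p_n(x,\cdot)$ and moves from $x$ to $y$ with probability

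$$
\alpha_n(x,y):=1\wedge\frac{\pi_n(y)\,p_n(y,x)}{\pi_n(x)\,p_n(x,y)}.
$$

Otherwise it stays at $x$. We set $\alpha_n(x,y):=0$ for $x\notin S_0$.

**Performance measures.** The average acceptance rate and the normalized squared jump distance in a direction $v\neq0$ are

$$
\bar\alpha(K_n):=\iint\alpha_n(x,y)\,p_n(x,y)\,\pi_n(x)\,dy\,dx,
$$

$$
\bar\rho_v(K_n):=\frac{1}{\operatorname{Var}_{\pi_n}(f_v)}\iint\big(f_v(y)-f_v(x)\big)^2\,\alpha_n(x,y)\,p_n(x,y)\,\pi_n(x)\,dy\,dx .
$$

The second quantity is defined when $f_v\in L^2_{\pi_n}$. Since $\pi_n\le (Z_m/Z_n)\,\pi_m$ for $n\ge m$, it is defined either for no $n$ or for all large $n$. In the latter case we call $v$ *admissible*. If the prior has a finite second moment, every $v\ne0$ is admissible.

## 3 Kernels and Hypotheses for Concentrating Targets

### 3.1 Proposals from the Laplace approximation

**Assumption 1.** The functions $U$ and $\pi_0$ are $C^2$ in the interior of $S_0$. Each $\pi_n$ has a unique maximizer $x_n$, which lies in this interior, and the matrix

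$$
H_n(x):=\nabla^2U(x)-\tfrac1n\nabla^2\log\pi_0(x)=-\tfrac1n\nabla^2\log\pi_n(x)
$$

is positive definite at $x=x_n$.

Put $C_n:=\frac1nH_n(x_n)^{-1}$. We let $p_n(x,\cdot)$ be the density of

$$
\mathrm N\big(x_n+a(x-x_n),\ s^2C_n\big),
$$

with one of two choices of the fixed parameters:

1. the *Hessian-based random walk*, where $s>0$ and $a=1$;
2. the *modified pCN proposal*, where $s\in(0,1]$ and $a=\sqrt{1-s^2}$.

### 3.2 Two kinds of concentration

**Assumption 2.** There are a linear subspace $\mathcal X\subseteq\mathbb R^d$, with orthogonal projection $Q$, and a point $x_\star\in\mathcal X$ in the interior of $S_0$ such that:

- **(a)** either $\mathcal X=\mathbb R^d$ (*point case*), or $\pi_0$ is the density of $\mathrm N(x_0,C_0)$ and $U=U\circ Q$ (*ridge case*);
- **(b)** $Qx_n\to x_\star$, and $\nabla^2U(x_\star)$ is positive definite on $\mathcal X$;
- **(c)** for every $r>0$ there is $\delta>0$ with $U(x)\ge U(x_\star)+\delta$ whenever $\|Qx-x_\star\|>r$.

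**Remark 3 (Relation to [5]).** The hypotheses of [5, Theorem 12] imply Assumptions 1 and 2. Only (b) in the ridge case needs a comment. There, [5] assumes positive definiteness at the limit of the modes of the marginal posteriors on $\mathcal X$, and these modes are the points $Qx_n$. Indeed, on a fibre $u+\mathcal X^\perp$ the function $U$ is constant, and the maximum of the Gaussian density $\pi_0$ is a fixed multiple of its marginal density at $u$.

Admissibility of $v$ only says that the sequence $\bar\rho_v(K_n)$ exists. It is left implicit in the statement of [5, Theorem 12], whose proof uses $f_v\in L^2_{\pi_0}$. It is automatic in the ridge case, but not in the point case.

**Example 4.** Let $d=1$, let $\pi_0$ be the standard Cauchy density, and let $U(x)=x^2/(1+x^2)$. Our assumptions and those of [5, Theorem 12] hold with $x_n=x_\star=0$. However, $\pi_n\ge e^{-n}\pi_0$, so no $\pi_n$ has a finite second moment.

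## 4 Concentration Robustness by Dominated Convergence

We first express both performance measures in standard coordinates and evaluate them for a Gaussian density. We then pass to the limit in the same formulas.

### 4.1 Standard coordinates and the Gaussian case

Fix $v\neq0$ and let $\sigma_n:=(v^\top C_nv)^{1/2}$. Choose an orthogonal matrix $O_n$ whose first column is the unit vector $C_n^{1/2}v/\sigma_n$, and put

$$
A_n:=C_n^{1/2}O_n,\qquad T_n(z):=x_n+A_nz .
$$

Then

$$
A_nA_n^\top=C_n,\qquad f_v(T_n(z))=f_v(x_n)+\sigma_nz_1 . \tag{2}
$$

Define

$$
q_n(z):=\frac{\pi_n(T_n(z))}{\pi_n(x_n)},\qquad q(z):=e^{-\|z\|^2/2}.
$$

Let $X^{(n)}$ have density proportional to $q_n$, so that $T_n(X^{(n)})\sim\pi_n$. Let $X,\xi\sim\mathrm N(0,I_d)$ be independent.

From the state $T_n(z)$, the proposal is distributed as $T_n(az+s\xi)$. In the new coordinates it therefore has the density $p(z,\cdot)$ of $\mathrm N(az,s^2I_d)$, for every $n$. The Jacobians cancel in the acceptance ratio, so where $q_n(z)>0$ we have

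$$
\beta_n(z,z'):=\alpha_n\big(T_n(z),T_n(z')\big)=1\wedge\frac{q_n(z')\,p(z',z)}{q_n(z)\,p(z,z')}. \tag{3}
$$

Set

$$
b_n(z):=\mathbb E\big[\beta_n(z,az+s\xi)\big],\qquad
j_n(z):=\mathbb E\big[((a-1)z_1+s\xi_1)^2\,\beta_n(z,az+s\xi)\big]. \tag{4}
$$

By (2), the factor $\sigma_n^2$ cancels between the squared jump and the variance. Hence

$$
\bar\alpha(K_n)=\mathbb E\,b_n(X^{(n)}),\qquad
\bar\rho_v(K_n)=\frac{\mathbb E\,j_n(X^{(n)})}{\operatorname{Var}\big(X^{(n)}_1\big)}. \tag{5}
$$

Let $\beta$, $b$ and $j$ be given by the right-hand sides of (3) and (4) with $q$ in place of $q_n$. For a Gaussian target we have $q_n=q$, so the two quantities in (5) equal $\mathbb E\,b(X)$ and $\mathbb E\,j(X)$. Their values are as follows.

**Random walk.** Here $p$ is symmetric, so $\beta(z,z')=1\wedge\big(q(z')/q(z)\big)$ and

$$
\mathbb E\,b(X)=\mathbb E\Big[1\wedge e^{\frac12\|X\|^2-\frac12\|X+s\xi\|^2}\Big],\qquad
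\mathbb E\,j(X)=\mathbb E\Big[s^2\xi_1^2\Big(1\wedge e^{\frac12\|X\|^2-\frac12\|X+s\xi\|^2}\Big)\Big]. \tag{6}
$$

Both integrands are almost surely positive.

**Modified pCN.** Here $a^2+s^2=1$, so

$$
q(z)\,p(z,z')\propto\exp\Big(-\frac{\|z\|^2-2a\,z^\top z'+\|z'\|^2}{2s^2}\Big)
$$

is symmetric in $z$ and $z'$. Thus $\beta\equiv1$ and

$$
\mathbb E\,b(X)=1,\qquad \mathbb E\,j(X)=(1-a)^2+s^2=2-2\sqrt{1-s^2}. \tag{7}
$$

### 4.2 Passage to non-Gaussian posteriors

#### 4.2.1 Main result

**Theorem 5 (cf. [5, Theorem 12]).** *Let Assumptions 1 and 2 hold, and let $X,\xi\sim\mathrm N(0,I_d)$ be independent.*

1. *For the Hessian-based random walk,*
$$
\lim_{n\to\infty}\bar\alpha(K_n)=\mathbb E\Big[1\wedge e^{\frac12\|X\|^2-\frac12\|X+s\xi\|^2}\Big]>0,
$$
*and for every admissible $v$,*
$$
\lim_{n\to\infty}\bar\rho_v(K_n)=\mathbb E\Big[s^2\xi_1^2\Big(1\wedge e^{\frac12\|X\|^2-\frac12\|X+s\xi\|^2}\Big)\Big]>0 .
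$$

2. *For the modified pCN proposal, $\lim_{n\to\infty}\bar\alpha(K_n)=1$, and for every admissible $v$,*
$$
\lim_{n\to\infty}\bar\rho_v(K_n)=2-2\sqrt{1-s^2}.
$$

We have corrected two misprints of [5], in both cases following the computations made there. The sign printed as "$+-$" before $\frac12\|X\|^2$ is a plus, and the numerator of $\bar\rho_v$ carries no square root.

The proof uses the following lemma, which is established in Section 4.2.2. For $k=0$ we read $|t|^k$ as $1$, so its moment condition is void.

**Lemma 6.** *Under Assumptions 1 and 2 the following hold.*

- **(i)** *$q_n\to q$ pointwise.*
- **(ii)** *Let $k\in\{0,2\}$ and suppose $\int|f_v|^k\pi_m\,dx<\infty$ for some $m$. Let $g_n$ be measurable functions with $g_n\to g$ pointwise and $|g_n(z)|\le c\,(1+|z_1|^k)$ for a constant $c$. Then $\mathbb E\,g_n(X^{(n)})\to\mathbb E\,g(X)$.*

*Proof of Theorem 5.* By (i), (3) and $q>0$, we have $\beta_n\to\beta$ pointwise. Since $0\le\beta_n\le1$, dominated convergence in (4) gives $b_n\to b$ and $j_n\to j$ pointwise. Moreover,

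$$
0\le b_n\le1,\qquad 0\le j_n(z)\le(1-a)^2z_1^2+s^2 .
$$

Part (ii) with $k=0$ yields $\mathbb E\,b_n(X^{(n)})\to\mathbb E\,b(X)$. If $v$ is admissible, apply (ii) with $k=2$ to the functions $j_n$, $z_1$ and $z_1^2$. This yields $\mathbb E\,j_n(X^{(n)})\to\mathbb E\,j(X)$ and $\operatorname{Var}(X_1^{(n)})\to1$. The theorem now follows from (5), (6) and (7). ∎

#### 4.2.2 Proof of the auxiliary lemma

Throughout, $n$ is sufficiently large. We first record four consequences of the assumptions.

- **(F1)** $H_n(x)\to\nabla^2U(x_\star)$ as $n\to\infty$ and $Qx\to x_\star$ jointly.
- **(F2)** $H_n(y)-H_n(x)=Q\,\big(H_n(y)-H_n(x)\big)\,Q$ for $x,y$ in the interior of $S_0$.
- **(F3)** There is $\lambda>0$, independent of $n$, with $h^\top H_n(x_n)\,h\ge\lambda\|Qh\|^2$ for all $h\in\mathbb R^d$.
- **(F4)** The sequence $(x_n)$ is bounded.

In the point case $Q=I_d$, and all four follow from continuity and Assumption 2(b). In the ridge case, (F1)–(F3) follow in the same way from the formula

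$$
H_n(x)=Q\,\nabla^2U(Qx)\,Q+\tfrac1nC_0^{-1}.
$$

For (F4) in this case, note that $\pi_n(x_n)\ge\pi_n(x_\star)$, while $U(x_n)\ge U(x_\star)$ by Assumption 2(a) and (c). Hence $x_n$ lies in the ellipsoid $\{\pi_0\ge\pi_0(x_\star)\}$.

By (F1) and $Qx_n\to x_\star$, we can fix $r>0$ such that the convex set

$$
D:=\{x:\|Qx-x_\star\|\le r\}
$$

lies in the interior of $S_0$, contains $x_n$, and satisfies $\|H_n(y)-H_n(x_n)\|\le\lambda/2$ for all $y\in D$. Put $E_n:=T_n^{-1}(D)$.

**Inside $D$.** Let $z\in\mathbb R^d$ and $h:=A_nz$. By (2) and (F3),

$$
\|z\|^2=n\,h^\top H_n(x_n)\,h\ge n\lambda\|Qh\|^2 . \tag{8}
$$

Suppose $z\in E_n$. Taylor's formula for $\log\pi_n$ at its critical point $x_n$ gives $\log q_n(z)=-\frac n2h^\top H_n(y_n)\,h$ for some $y_n\in D$ on the segment from $x_n$ to $x_n+h$. By (F2) and (8),

$$
\Big|\log q_n(z)+\tfrac12\|z\|^2\Big|
=\frac n2\,\Big|(Qh)^\top\big(H_n(y_n)-H_n(x_n)\big)\,Qh\Big|
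\le\frac{\|H_n(y_n)-H_n(x_n)\|}{2\lambda}\,\|z\|^2 . \tag{9}
$$

In particular, $q_n(z)\le e^{-\|z\|^2/4}$ on $E_n$.

Now fix any $z\in\mathbb R^d$. By (8) we have $QA_nz\to0$. Hence $z\in E_n$ eventually, and $Qy_n\to x_\star$. By (F1), the right-hand side of (9) tends to zero, which proves (i). Dominated convergence, with majorant $c\,(1+|z_1|^k)\,e^{-\|z\|^2/4}$, now gives

$$
\int_{E_n}g_n\,q_n\,dz\longrightarrow\int_{\mathbb R^d}g\,q\,dz . \tag{10}
$$

**Outside $D$.** Take $\delta$ from Assumption 2(c). For $x\notin D$ and $n\ge m$,

$$
\frac{\pi_n(x)}{\pi_n(x_n)}\le\frac{\pi_n(x)}{\pi_n(x_\star)}\le e^{-(n-m)\delta}\,\frac{\pi_m(x)}{\pi_m(x_\star)} .
$$

By (F1) we have $\|C_n^{-1}\|=O(n)$, so $|\det A_n|^{-1}=O(n^{d/2})$ and $\sigma_n^{-1}=O(n^{1/2})$. Substitute $x=T_n(z)$. Then $z_1=(f_v(x)-f_v(x_n))/\sigma_n$ by (2), and $f_v(x_n)$ is bounded by (F4). Therefore

$$
\int_{\mathbb R^d\setminus E_n}|g_n|\,q_n\,dz\le O\big(n^{(d+k)/2}e^{-n\delta}\big)\int\big(1+|f_v|^k\big)\,\pi_m\,dx\longrightarrow0 . \tag{11}
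$$

Together, (10) and (11) give $\int g_nq_n\,dz\to\int gq\,dz$. The special case $g_n\equiv1$ gives $\int q_n\,dz\to\int q\,dz>0$. Dividing the two limits proves (ii). ∎
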